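\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}

\title{Testing Junta Truncation at Every Volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples are needed to tell the uniform distribution on $\zo^n$ from its truncation by a $k$-junta that removes at least an $\eps$ fraction of the cube. Our upper and lower bounds match up to an absolute constant for all $n$, $k$ and $\eps$, from juntas with one falsifying assignment to juntas with one satisfying assignment. Matching bounds were previously known for small constant $\eps$. At both ends of the range we improve the upper bound of He and Nadimpalli by a factor exponential in $k$.

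For fixed $\eps$ we also find the leading constant. If $k\to\infty$ and $n-k=\omega(\log n)$, then the optimal error drops from $1/2-o(1)$ to $o(1)$ at an explicit sample size.
\end{abstract}

\section{Introduction}

A sample is \emph{truncated} when every observation outside some set has been discarded. Statisticians have worked with such data at least since Galton~\cite{Gal97}, and a recent line of work asks how much data it takes to notice that truncation has occurred. The answer should depend both on how complicated the surviving set is and on how large it is. We work out this dependence when the set is described by a \emph{$k$-junta}, that is, a Boolean function on $\zo^n$ that reads at most $k$ coordinates.

He and Nadimpalli~\cite{HN23} introduced this problem. Their main theorem states that $O\big(2^{k/2}\log^{1/2}\binom nk+\log\binom nk\big)$ samples suffice when the junta removes a constant fraction $\eps$ of the cube. Beretta, Harms and Koch~\cite{BHK25} later gave a lower bound of the same order for sufficiently small constant $\eps$. This leaves open the truncations that remove very little, the truncations that remove almost everything, and the leading constant when $\eps$ is fixed. We address all three.

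\paragraph{Notation.}
Let $1\le k\le n$, and let $\calU_n$ be uniform on $\zo^n$. The \emph{volume} of $f:\zo^n\to\zo$ is $|f^{-1}(1)|/2^n$. As in~\cite{HN23}, $\calJ_n(k,\eps)$ consists of the uniform distributions on $f^{-1}(1)$, where $f$ is a $k$-junta with volume in $(0,1-\eps]$. A \emph{tester with error $\delta$} receives i.i.d.\ samples. It must answer ``un-truncated'' on $\calU_n$ and ``truncated'' on each member of $\calJ_n(k,\eps)$, in each case with probability at least $1-\delta$. Throughout,
\[
N:=2^k,\quad d:=n-k,\quad L:=1+\ln\binom nk,\quad M:=\lfloor(1-\eps)N\rfloor,\quad p:=\frac MN,\quad h:=\ln\frac1p .
\]
Replacing $\eps$ by $1-p$ does not change $\calJ_n(k,\eps)$. So, except in Theorem~\ref{thm:sharp} and its proof, we assume that $\eps=1-p$ and $1\le M\le N-1$.

\subsection{Our Results}

Define
\begin{gather*}
F(K,\Lambda):=K\ln\Big(1+\frac1\eps\sqrt{\frac\Lambda K}\Big)+\frac\Lambda\eps,\\
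R_1:=\min\Big\{1+\frac Lh,\ 2^d\Big\},\qquad R_2:=\ln\Big(2+\frac{n\ln(2M)}{k^2}\Big).
\end{gather*}
We show that the sample complexity is $\Theta(\tau)$, where
\begin{equation}\label{eq:tau}
\tau:=\begin{cases}
\min\{F(2^k,L),\ F(2^n,1)\} & \text{if }\eps\le 1/2,\\[2pt]
\sqrt{MR_1}+R_1 & \text{if }\eps>1/2\text{ and }M\ge\sqrt N,\\[2pt]
\sqrt{MR_2}+R_2 & \text{if }\eps>1/2\text{ and }M<\sqrt N.
\end{cases}
\end{equation}

\subsubsection{Upper Bound}

\begin{theorem}\label{thm:ub}
For all $n$, $k$ and $\eps$, there is a tester with error $1/100$ that uses $O(\tau)$ samples. The implied constant is absolute.
\end{theorem}

With the dependence on $\eps$ made explicit, the two algorithms of~\cite{HN23} give the bound
\[
O\big(\min\{(N+L)/h,\ (\sqrt{NL}+L)/\eps^2\}\big).
\]
Since $F(N,L)\le(\sqrt{NL}+L)/\eps$, Theorem~\ref{thm:ub} replaces $\eps^{-2}$ by $\eps^{-1}$, and it can save more when $\eps$ is very small. For $\eps>1/2$, the number $M$ of satisfying assignments takes the place of $2^k$. Here is a comparison for $n=2k$, up to constant factors.
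\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccccc}
$\eps$ & $2^{-k}$ & $2^{-k/2}$ & $2^{-k/4}$ & $1/2$ & $1-2^{-k/2}$ & $1-2^{-k}$\\ \hline
\cite{HN23} & $2^{2k}$ & $2^{3k/2}$ & $2^k\sqrt k$ & $2^{k/2}\sqrt k$ & $2^{k/2}\sqrt k$ & $2^{k/2}\sqrt k$\\
$\tau$ & $2^kk$ & $2^k\log k$ & $2^{3k/4}\sqrt k$ & $2^{k/2}\sqrt k$ & $2^{k/4}$ & $1$
\end{tabular}
\end{center}

We prove Theorem~\ref{thm:ub} in Section~\ref{sec:ub} using two algorithms, neither of which is optimized for time.
\begin{enumerate}
\item \textsc{Occupancy-Scan} searches for a set of coordinates on which the samples take too few distinct values.
\item \textsc{Agreement-Scan} searches for a few pairs of samples that all agree on too many coordinates. It is used when the junta has few satisfying assignments.
\end{enumerate}

\subsubsection{Lower Bound}

\begin{theorem}\label{thm:lb}
For all $n$, $k$ and $\eps$, every tester with error $1/100$ uses $\Omega(\tau)$ samples. The implied constant is absolute.
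\end{theorem}

The proof, in Section~\ref{sec:lb}, is a second moment argument for a random junta of volume $p$. Rare events can dominate the second moment, and which events must be removed depends on the volume.

He and Nadimpalli suggested that a tester has to learn the relevant variables. Remark~\ref{rem:learn} shows that this fails for some parameters. For example, when $k=\lceil n^{2/3}\rceil$ and $M=1$, testing takes $O(1)$ samples while finding the variables takes $\Omega(\log n)$.

\subsubsection{The Leading Constant}

\begin{theorem}\label{thm:sharp}
Fix $\eps,\gamma\in(0,1)$ and put $q:=1-\eps$. Let $m^*$ be the solution of $N\Phi(m^*/N)=L$, where
\[
\Phi(\lambda):=\lambda\ln\frac1q-\int_0^{q(1-e^{-\lambda/q})}\ln\frac{1-x}{q-x}\,dx .
\]
Suppose that $k\to\infty$ and $(n-k)/\log n\to\infty$. Then some tester has error $o(1)$ with $\lceil(1+\gamma)m^*\rceil$ samples, and every tester has error at least $1/2-o(1)$ with $\lfloor(1-\gamma)m^*\rfloor$ samples.
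\end{theorem}

In particular, if $\log\binom nk=o(2^k)$, the threshold is
\[
m^*=(1+o(1))\sqrt{\frac{2(1-\eps)}{\ln\frac1{1-\eps}-\eps}\cdot 2^k\ln\binom nk}\,.
\]
If $2^k=o(\log\binom nk)$, it is $(1+o(1))\ln\binom nk/\ln\frac1{1-\eps}$. We prove Theorem~\ref{thm:sharp} in Section~\ref{sec:sharp}.

\subsection{Related Work}

The closest result is Theorem~1.5 of Beretta, Harms and Koch~\cite{BHK25}, the $\Omega(\sqrt{NL}+L)$ lower bound for small constant $\eps$.\footnote{That bound requires $k$ not to be too close to $n$. For constant $\eps$, the formula~\eqref{eq:tau} shows that $L$ must in general be replaced by $\min\{L,2^{n-k}\}$.} They draw a random balanced junta and weigh the correlation between two juntas against the probability that their variable sets overlap. Our lower bounds follow this plan. Their main theorem has a tight factor of $1/\eps$, but it concerns a different problem: distribution-free junta testing from labeled examples.

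Detection of truncation has also been studied for monotone sets~\cite{RS09}, convex sets~\cite{DNS23} and polynomial threshold functions~\cite{DLNS24}. The last of these papers uses a birthday argument for sets of small volume, as we do in one case. For learning and testing distributions whose density is a junta, see~\cite{ABR16,CJLW21,Ber25}.

Several of our tools come from earlier work. Running a high-confidence test on every set of $k$ coordinates is the strategy of~\cite{HN23}. Occupancy counts are standard statistics for uniformity testing~\cite{Pan08,DGPP18,GP22}. The cost there scales as $\eps^{-2}$; we do better because our alternatives are uniform on their support. Removing rare events before taking a second moment is a standard method for detection problems; see, for instance, Butucea and Ingster~\cite{BI13}. Theorem~\ref{thm:sharp} is similar in spirit to the all-or-nothing transitions of Niles-Weed and Zadik~\cite{NZ21}.

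\section{Preliminaries}

We write $a\lesssim b$ for $a=O(b)$. Implied constants are absolute unless we say otherwise. The samples $x^{(1)},\dots,x^{(m)}$ are the rows of an $m\times n$ matrix $X$. For $S\subseteq[n]$, we write $x_S$ and $X_S$ for the restrictions to $S$, and $D_S$ for the number of distinct rows of $X_S$. We often use that $\ln(1+cx)\ge c\ln(1+x)$ for $c\in[0,1]$ and $x\ge0$.

\begin{fact}[Bennett~\cite{Ben62}]\label{fact:bennett}
Let $Y$ be a constant plus a sum of independent Bernoulli variables, with $\Var Y\le v$. For $\Delta>0$, each of $\Pr[Y\ge\E Y+\Delta]$ and $\Pr[Y\le \E Y-\Delta]$ is at most $\exp\big(-\frac\Delta2\ln(1+\Delta/v)\big)$.
\end{fact}

\begin{fact}[{Hoeffding~\cite[Theorem 4]{Hoe63}}]\label{fact:hoeffding}
Let $Y$ and $Y'$ be sums of $s$ uniform draws from a finite list of reals, without and with replacement respectively. Then $\E\psi(Y)\le\E\psi(Y')$ for every convex $\psi:\mathbb R\to\mathbb R$. In particular, Chernoff bounds hold for hypergeometric variables.
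\end{fact}

We also need some classical facts about occupancy. The representation in part (i) goes back to Vatutin and Mikhailov~\cite{VM82}.

\begin{lemma}\label{lem:occ}
Let $D(K)$ be the number of distinct values among $m$ independent uniform draws from $K$ points.
\begin{enumerate}
\item[(i)] $D(K)$ is distributed as a constant plus a sum of independent Bernoulli variables. Moreover $\Var D(K)\le\E[m-D(K)]\le m^2/(2K)$ and $\Var D(K)\le Ke^{-m/K}$.
\item[(ii)] $D(K)$ is stochastically nondecreasing in $K$.
\item[(iii)] If $m\ge2$ and $K\le K'$, then $\E D(K')-\E D(K)\gtrsim\int_K^{K'}\min\{1,m/x\}^2\,dx$. Letting $K'\to\infty$ gives $\E[m-D(K)]\gtrsim\min\{m,m^2/K\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\E(1+w)^{K-D(K)}=\sum_i\binom Ki(1-i/K)^mw^i=w^KH(1/w)$, where $H(y)=(\frac yK\frac{d}{dy})^m(1+y)^K$. By Rolle's theorem $H$ has only real roots. So the generating function of $K-D(K)$ factors into Bernoulli generating functions. The variance of a sum of independent Bernoulli variables is at most the gap between its mean and its largest possible value, and $D(K)\le\min\{m,K\}$. Finally, $m-D(K)$ is at most the number of colliding pairs, and $\E[K-D(K)]=K(1-1/K)^m$.

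(ii) Each draw raises the current count $D$ by one with probability $1-D/K$. This probability is nondecreasing in $K$, so the processes can be coupled monotonically.

(iii) The derivative of $x(1-(1-1/x)^m)$ is $\Pr[\Bin(m,1/x)\ge2]\gtrsim\min\{1,m/x\}^2$.
\end{proof}

Finally, $L\le1+k\ln(en/k)$ and the definitions give
\begin{equation}\label{eq:compare}
R_1\lesssim\ln(2+n/k)\ \text{ if }M\le N^{71/72},\qquad R_2\gtrsim\ln(2+n/k)\ \text{ if }M\ge\sqrt N .
\end{equation}

\section{Upper Bounds}\label{sec:ub}

Section~\ref{sec:occ} proves the first two cases of Theorem~\ref{thm:ub}, and Section~\ref{sec:agree} proves the third.

\subsection{Testing Truncation via Occupancy}\label{sec:occ}

We start with a single set of coordinates. Let $\sigma(K,\Lambda):=F(K,\Lambda)$ if $\eps\le1/2$, and let $\sigma(K,\Lambda):=\sqrt{pK(1+\Lambda/h)}+1+\Lambda/h$ otherwise.

\begin{lemma}\label{lem:single}
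There is an absolute constant $C$ such that the following holds. If $K$ is a multiple of $N$, $\Lambda\ge1$ and $m\ge C\sigma(K,\Lambda)$, then some threshold $\theta$ satisfies
\[
\Pr[D(K)\le\theta]\le e^{-\Lambda}/100\qquad\text{and}\qquad\Pr[D(pK)>\theta]\le1/100 .
\]
\end{lemma}

\begin{proof}
Let $G:=\E D(K)-\E D(pK)$. Except in the last case below, $\theta$ is the midpoint of the two means.

Suppose $\eps\le1/2$. Put $\lambda:=m/K$ and $x:=\eps^{-1}\sqrt{\Lambda/K}$, so that $\lambda\ge C\ln(1+x)+C\eps x^2$. By Lemma~\ref{lem:occ}, $G\gtrsim\eps K\min\{1,\lambda\}^2$, and both variances are at most $v:=K\min\{\lambda^2,e^{-\lambda}\}$. Hence $G/v\gtrsim\eps e^\lambda$. By Fact~\ref{fact:bennett}, both probabilities are at most $e^{-\Omega(Q)}$, where
\[
Q:=\eps K\min\{1,\lambda\}^2\ln(1+\eps e^\lambda).
\]
If $\eps e^{\lambda/2}\ge1$, then $\lambda>1$ and $Q\ge\eps K\lambda/2\ge C\Lambda/2$. Otherwise $\ln(1+\eps e^\lambda)\ge\eps e^{\lambda/2}/2$, and so
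\[
Q\ge\tfrac12\eps^2K(e^{\lambda/4}-1)^2\ge\tfrac12\eps^2K(Cx/4)^2=C^2\Lambda/32 .
\]
Either bound suffices when $C$ is large.

Suppose $\eps>1/2$ and $m\le6pK$. Put $y:=m^2/(pK)\ge C^2(1+\Lambda/h)$. Integrating over $[pK,2pK]$ in Lemma~\ref{lem:occ}(iii) gives $G\gtrsim y$. Also $\Var D(K)\le py$ and $\Var D(pK)\le y$. So the two probabilities are at most $e^{-\Omega(yh)}$ and $e^{-\Omega(y)}$ respectively, which suffices.

Suppose $\eps>1/2$ and $m>6pK$. Take $\theta=pK$. The second probability is zero, and the first is at most $\binom K{pK}p^m\le(e/p)^{pK}p^m\le p^{m/2}\le e^{-C\Lambda/2}$.
\end{proof}

\begin{algorithm}[ht]
\textbf{Input:} Sample access, and a size $t\in\{k,n\}$.

\smallskip
\textsc{Occupancy-Scan}:
\begin{enumerate}
\item Let $K=2^t$ and $\Lambda=1+\ln\binom nt$. Draw $m=\lceil C\sigma(K,\Lambda)\rceil$ samples, and take $\theta$ from Lemma~\ref{lem:single}.
\item Answer ``truncated'' exactly when $D_S\le\theta$ for some $S\subseteq[n]$ of size $t$.
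\end{enumerate}
\caption{Searching for coordinates with few distinct values.}
\end{algorithm}

\begin{proposition}\label{prop:occ}
For either value of $t$, \textsc{Occupancy-Scan} has error at most $1/100$. Hence $O(\min\{\sigma(N,L),\sigma(2^n,1)\})$ samples suffice.
\end{proposition}

\begin{proof}
Under $\calU_n$, take a union bound over the $\binom nt$ sets. Under a truncation, let $S$ contain the relevant variables. Then $x_S$ is uniform on at most $pK$ points, so Lemmas~\ref{lem:occ}(ii) and~\ref{lem:single} apply.
\end{proof}

For $\eps\le1/2$ this bound is $O(\tau)$. For $\eps>1/2$ we have $\sigma(2^n,1)\lesssim\sqrt{M2^d}$, so the bound is $O(\sqrt{MR_1}+R_1)$.

\subsection{Testing Truncation via Agreeing Pairs}\label{sec:agree}

It remains to treat $\eps>1/2$ and $M<\sqrt N$. If $n/k$ is bounded or $R_2\ge\frac12\ln(n/k)$, then $R_1\lesssim R_2$ by~\eqref{eq:compare}, and Proposition~\ref{prop:occ} is enough. The next proposition therefore completes the proof of Theorem~\ref{thm:ub}.

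\begin{algorithm}[ht]
\textbf{Input:} Sample access.

\smallskip
\textsc{Agreement-Scan}:
\begin{enumerate}
\item Let $w=\lceil C_2R_2\rceil$. Draw $m=\lceil C_1(\sqrt{Mw}+w)\rceil$ samples.
\item For each matching $\pi$ on $[m]$ with $w$ edges, let $Y_\pi$ be the number of coordinates $i$ such that $x_i^{(a)}=x_i^{(b)}$ for all $\{a,b\}\in\pi$.
\item Answer ``truncated'' exactly when $Y_\pi\ge n2^{-w}+k/4$ for some $\pi$.
\end{enumerate}
\caption{Searching for pairs with many common agreements.}
\end{algorithm}

\begin{proposition}
There are absolute constants $C_1,C_2,C_3$ such that \textsc{Agreement-Scan} has error at most $1/100$ whenever $n/k\ge C_3$ and $R_2\le\frac12\ln(n/k)$.
\end{proposition}

\begin{proof}
Consider a truncation by a junta on $S$, with $|S|=k$. The matrix $X_S$ has at least $(m-D_S)/2$ disjoint pairs of equal rows. By Lemma~\ref{lem:occ}, $m-D_S$ has mean $\Omega(C_1w)$ and variance at most its mean. Fix $C_1$ so that, by Chebyshev's inequality, there are $w$ such pairs with probability at least $0.995$. Choose a matching $\pi$ of $w$ such pairs as a function of $X_S$. Given $X_S$, we have $Y_\pi\sim k+\Bin(d,2^{-w})$, whose mean is at least $n2^{-w}+k/2$.

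Under $\calU_n$, each $Y_\pi$ is $\Bin(n,2^{-w})$. In both cases, Fact~\ref{fact:bennett} with $v=n2^{-w}$ shows that $Y_\pi$ is on the wrong side of the threshold with probability at most
\[
\exp\big(-\Omega(\min\{k,\ k^22^w/n\})\big).
\]
There are at most $m^{2w}=\exp(O(w^2\ln(2M)))$ matchings. So it suffices to make both terms of the minimum exceed a large constant times $w^2\ln(2M)$.

By the definition of $R_2$, we have $k^2/n\ge e^{-R_2}\ln(2M)$. Thus $k^22^w/n\ge2^we^{-w/C_2}\ln(2M)$, which is large enough when $C_2$ is large, because $w\ge C_2\ln2$. Also $k\ge(n/k)e^{-R_2}\ln(2M)\ge\sqrt{n/k}\,\ln(2M)$, while $w\le1+C_2\ln(n/k)$. So $k$ is large enough when $C_3$ is large.
\end{proof}

\section{Lower Bound}\label{sec:lb}

The hard instance for Theorem~\ref{thm:lb} is a random junta of volume exactly $p$.

\begin{definition}\label{def:hard}
Let $U$ be the law of $X$ under $\calU_n$. For a $k$-set $S$ and a set $A\subseteq\zo^S$ of size $M$, let $\mu_A(x):=\one[x_S\in A]/p$. Let $P_S$ be the law of $X$ when $A$ is chosen uniformly and the rows are then drawn independently with density $\mu_A$. Write $\ell_S:=dP_S/dU$.

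A \emph{pruning} is a family of functions $0\le g_S\le\ell_S$, and its \emph{mass} is $\min_S\E_Ug_S$. We write $V(S,S'):=\E_U[g_Sg_{S'}]$, and $\E V$ for its average over independent uniform $k$-sets $S,S'$.
\end{definition}

To \emph{keep} an event $\mathcal E$ of the experiment defining $P_S$ means to take $g_S(X)=\ell_S(X)\Pr[\mathcal E\mid X]$. Then $\E_Ug_S=\Pr[\mathcal E]$. Our goal is the following.

\begin{proposition}\label{prop:second}
There are absolute constants $\eta,C>0$ such that, for every $1\le m\le\eta\tau$, some pruning has mass at least $1/2$ and $\E V\le C$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Consider a tester with error $\delta$ and $m\le\eta\tau$ samples, and let $\varphi(X)$ be its probability of answering ``truncated.'' With $\bar g:=\E_Sg_S$, Cauchy--Schwarz gives
\[
\tfrac12-\delta\le\E_U[\varphi\bar g]\le\sqrt{\delta\,\E V}\le\sqrt{\delta C}.
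\]
This fails for a small absolute constant $\delta$. A majority vote reduces error $1/100$ to that $\delta$ at the cost of a constant factor in $m$.
\end{proof}

\subsection{Overlaps of Variable Sets}

Put $\rho:=\min\{m,m^2/M\}$. Computing the probability that $A$ contains every row of $X_S$ gives
\begin{equation}\label{eq:ell}
\ell_S=p^{-m}\prod_{i=0}^{D_S-1}\frac{M-i}{N-i}=p^{-(m-D_S)}\prod_{i=0}^{D_S-1}\frac{1-i/M}{1-i/N}\le e^{h(m-D_S)} .
\end{equation}
Under $P_S$, the count $D_S$ is distributed as $D(M)$, so $\E_{P_S}[m-D_S]\le\rho$.

For a pair $S,S'$ define
\[
I:=S\cap S',\qquad j:=|S\setminus S'|,\qquad r:=\min\{k,d\},\qquad u:=r-j .
\]
If $k\le d$ then $u=|I|$, and if $k>d$ then $u=n-|S\cup S'|$. In both cases $u$ is distributed as the overlap of two random $r$-subsets of $[n]$. Call the pair \emph{far} if $u<r/4+r^2/n$. Since $r\le n/2$, far pairs have $j>r/4$.

We use two bounds on $V$ repeatedly. First, if each $g_S$ depends only on $X_S$, then $V(S,S')\le1$ whenever $I=\emptyset$. This applies to all our prunings except the one in Lemma~\ref{lem:mid2}. Second, if the kept event requires $A$ to be ``good,'' then independence of the rows gives
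\begin{equation}\label{eq:VZ}
V(S,S')\le\E_{A,A'}\big[\one[A,A'\text{ good}]\,e^{mZ}\big],\qquad Z:=\E_{x\sim\calU_n}[\mu_A(x)\mu_{A'}(x)]-1 .
\end{equation}
Here $A\subseteq\zo^S$ and $A'\subseteq\zo^{S'}$ are independent, and we used $(1+Z)^m\le e^{mZ}$.

\begin{lemma}\label{lem:overlap}
For each $\beta>0$ there is $\eta_0>0$ such that $\E V=O_\beta(1)$ whenever
\begin{enumerate}
\item[(a)] $V(S,S')\lesssim e^{\eta_0L}$ for all pairs;
\item[(b)] $V(S,S')\lesssim\exp(\eta_0Le^{-\beta r})$ for far pairs; and
\item[(c)] $V(S,S')\lesssim1$ when $u=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Pairs with $u=0$ contribute $O(1)$, so we may assume $r\ge1$. Let $\alpha:=r/n\le1/2$, and note that $L\le2r\ln(e/\alpha)$. The binary relative entropy satisfies $\mathrm{KL}(\alpha+\frac14\,\|\,\alpha)\gtrsim\ln(e/\alpha)$. Indeed, the ratio of the two sides is positive and continuous on $(0,1/2]$ and tends to $1/4$ at $0$. By the Chernoff bound, a pair fails to be far with probability $e^{-\Omega(L)}$. By (a), such pairs contribute $O(1)$ if $\eta_0$ is small.

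Now consider far pairs with $u\ge1$. If $r\ge n^{1/3}$, then $Le^{-\beta r}=O_\beta(1)$. Otherwise $\Pr[u\ge1]\le r^2/n\le n^{-1/3}$ and $Le^{-\beta r}\le\beta^{-1}\ln(en)$. In both cases (b) bounds the contribution by $O_\beta(1)$, provided $\eta_0\le\beta/3$.
\end{proof}

\subsection{A Lower Bound for Volume at Least One Half}

Assume $\eps\le1/2$. Put $\lambda:=m/N$ and $x:=\eps^{-1}\sqrt{L/N}$, so that $F(N,L)=N(\ln(1+x)+\eps x^2)$. Let $B$ and $B'$ be the complements of $A$ and $A'$; each has size $\eps N$. The main estimate is the following.

\begin{lemma}\label{lem:mgf}
If $128\lambda\le\ln(1/\eps)$, then $\ln\E_{A,A'}e^{mZ}\lesssim\eps^2N2^j\big(e^{64\lambda/2^j}-1\big)^2$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:second} for $\eps\le1/2$]
We check the conditions of Lemma~\ref{lem:overlap}. Condition (c) is automatic when $k\le d$, since $u=0$ then means $I=\emptyset$. When $k>d$, it concerns $j=d$.

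\emph{Case 1: $\eps x^2\le\ln(1/\eps)$.} Take $g_S=\ell_S$. Here $x\le1/\eps$, so $\ln(1+x)\le2\ln(1/\eps)$. We also have $\eps x^2\le2\ln(1+x)$. This follows from $\eps x^2\le\min\{1,x\}$ if $\eps x^2\le1$, and from $x>\eps^{-1/2}$ otherwise. The same inequality holds for $x_0:=2^{-n/2}/\eps$, because $\eps x_0^2\le1$. Hence $m\le\eta\tau$ implies
\[
\lambda\le3\eta\ln(1+x)\le6\eta\ln(1/\eps)\qquad\text{and}\qquad\lambda/2^d\le3\eta\ln(1+x_0).
\]
So Lemma~\ref{lem:mgf} applies if $\eta\le1/768$. By convexity, $2^j(e^{64\lambda/2^j}-1)\le e^{64\lambda}-1\le192\eta x$. Thus $\ln V\lesssim\eta^2L2^{-j}$, which gives (a) and (b) for small $\eta$. At $j=d$ we get $\ln V\lesssim\eps^22^nx_0^2=1$, which is (c).

\emph{Case 2: $\eps x^2>\ln(1/\eps)$.} Now $x>1$, and $\ln(1+x)\le\ln2+\frac12\ln(1/\eps)+\frac12\ln(\eps x^2)\lesssim\eps x^2$. Hence $m\lesssim\eta L/\eps$. For $\emptyset\ne J\subseteq S$, consider the Fourier coefficient $\widehat B(J):=\frac1N\sum_{z\in B}(-1)^{\sum_{i\in J}z_i}$. Fact~\ref{fact:hoeffding} gives $\E\widehat B(J)^4\le3\eps^2/N^2$. Keep the event $\sum_{J\ne\emptyset}\widehat B(J)^4\le6\eps^2/N$, which has probability at least $1/2$. For two kept sets, H\"older's inequality gives
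\[
Z=p^{-2}\sum_{\emptyset\ne J\subseteq I}\widehat B(J)\widehat{B'}(J)\le4\cdot2^{|I|/2}\sqrt{6\eps^2/N}\le10\,\eps\,2^{-j/2}.
\]
By~\eqref{eq:VZ}, $V\le\exp(O(\eta L2^{-j/2}))$, which gives (a) and (b).

For (c), suppose $k>d$. The case assumption gives $L>\eps N\ln(1/\eps)\ge k\ln2$, where the last step uses concavity in $\eps\in[1/N,1/2]$. On the other hand, $L\le1+d\ln n$. So $d\gtrsim n/\ln n$ for large $n$, and $L2^{-d/2}=O(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mgf}]
Put $b:=2^j$ and $\nu:=\eps b$. For $y\in\zo^I$, let $B_y$ be the set of points of $B$ that extend $y$. Then
\[
mZ=\frac{\lambda}{p^2b}\sum_{y\in\zo^I}(|B_y|-\nu)(|B'_y|-\nu).
\]

We first make the summands independent. Let $\Xi$ contain each point of $\zo^S$ independently with probability $\eps$. Obtain $B$ from $\Xi$ by adding or deleting uniformly random points until the size is $\eps N$. Then $B$ is uniform and independent of $|\Xi|$. By symmetry, $\E[\one_\Xi-\eps\mid B]=\theta(\one_B-\eps)$ for some number $\theta$. Summing over the points outside $B$ gives
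\[
p\eps N(1-\theta)=\E(|\Xi|-\eps N)_+\le\tfrac12\sqrt{p\eps N}.
\]
Since $p\eps N\ge1/2$, we get $\theta\ge1/4$. Couple $B'$ in the same way, independently. Jensen's inequality then gives
\[
\E e^{mZ}\le\big(\E e^{tWW'}\big)^{N/b},\qquad t:=\frac{\lambda}{p^2\theta^2b}\le\frac{64\lambda}b,
\]
where $W,W'$ are independent copies of $\Bin(b,\eps)-\nu$. Since $t^2e^t\le(e^t-1)^2$, it suffices to prove
\begin{equation}\label{eq:cell}
\E e^{tWW'}-1\lesssim\nu^2t^2e^t .
\end{equation}

For real $a$ we have $\E e^{aW}\le\exp(\nu(e^a-1-a))\le\exp(\frac12\nu a^2e^{|a|})$. So $\E e^{tWW'}\le\E e^H$, where $H:=\frac12\nu t^2W^2e^{t|W|}$. Using $|W|\le b$ and $tb\le\frac12\ln(1/\eps)$,
\[
H\le\tfrac18\sqrt\eps\,\ln^2(1/\eps)\,W^2/b\le W^2/(2b).
\]
As $e^H-1\le He^H$, the bound~\eqref{eq:cell} follows once we show that
\[
\Gamma:=\E\big[W^2e^{t|W|+W^2/(2b)}\big]\lesssim\nu e^t .
\]

Suppose $\nu\ge1$. Then $t\sqrt\nu\le\eps tb\le1$. The bound on $\E e^{aW}$ gives $\E e^{3|W|/\sqrt\nu}\lesssim1$. Hoeffding's inequality $\Pr[|W|\ge w]\le2e^{-2w^2/b}$ gives $\E e^{W^2/b}\lesssim1$. By Cauchy--Schwarz, $\Gamma\lesssim(\E[W^4e^{2|W|/\sqrt\nu}])^{1/2}\lesssim\nu$.

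Suppose $\nu<1$. By convexity, $\nu(e^t-1)\le\eps(e^{tb}-1)\le1$, so $\nu e^t\le2$. The outcome $W=-\nu$ contributes at most $\nu^2e^{t+1}$ to $\Gamma$. For $1\le i\le b$, the outcome $W=i-\nu$ has probability at most $\nu^i/i!$. These outcomes contribute at most $\sum_{i\ge1}i^2(\nu e^{t+1})^i/i!\lesssim\nu e^t$.
\end{proof}

\subsection{A Lower Bound for Volume Below One Half}

Assume $\eps>1/2$. Let $R:=R_1$ if $M\ge N^{71/72}$, and $R:=R_2$ otherwise. By~\eqref{eq:compare}, $\tau\lesssim\sqrt{MR}+R$. After rescaling $\eta$, we may therefore assume $m\le\eta(\sqrt{MR}+R)$. For $\eta\le1/2$ this implies
\begin{equation}\label{eq:rho}
\rho\le2\eta R .
\end{equation}

Fix a large absolute constant $R_0$; we choose $\eta$ afterwards. If $R\le R_0$, then $m\le\sqrt M$ for small $\eta$. Keep the event $D_S=m$. It has probability at least $1/2$, and~\eqref{eq:ell} gives $g_S\le1$, so $\E V\le1$.

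From now on $R>R_0$. Since $R_1\le2^d$ and $R_2\le\ln(3n)$, this makes $n$ large. When $R=R_1$, it also gives $R\le2L/h$, so
\begin{equation}\label{eq:rho1}
\rho h\le4\eta L,\qquad\rho\le6\eta L,\qquad\rho\le2\eta2^d .
\end{equation}
Lemmas~\ref{lem:mid1}, \ref{lem:mid2} and~\ref{lem:small} cover the remaining cases of Proposition~\ref{prop:second} under these assumptions.

Call $A\subseteq\zo^S$ \emph{$(j_0,\zeta)$-flat} if $|\E_{x\sim\calU_n}[\mu_A(x)\mid x_J=y]-1|\le\zeta$ for all $J\subseteq S$ with $|J|\le k-j_0$ and all $y\in\zo^J$. The next lemma holds for every $m$ and $\eps$.

\begin{lemma}\label{lem:flat}
If $\zeta\le1$, a random $A$ fails to be $(j_0,\zeta)$-flat with probability at most $2\cdot3^k\exp(-\zeta^2p2^{j_0}/3)$. For any $\zeta>0$, a pruning that keeps only $(j_0,\zeta)$-flat sets has $V(S,S')\le\exp(\rho(\zeta+\zeta^2))$ whenever $j\ge j_0$.
\end{lemma}

\begin{proof}
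There are at most $3^k$ pairs $(J,y)$. For each, the number of points of $A$ extending $y$ is hypergeometric with mean at least $p2^{j_0}$. A Chernoff bound proves the first claim.

For the second, fix a flat $A'$ and put $\psi(y):=\E[\mu_{A'}(x)\mid x_I=y]-1$. Then $\psi$ has mean zero, $|\psi|\le\zeta$, and $Z=\frac1M\sum_{a\in A}\psi(a_I)$. So $e^{mZ}\le e^{m\zeta}$. Averaging over all $A$, Fact~\ref{fact:hoeffding} and Hoeffding's lemma also give $\E_Ae^{mZ}\le\exp(m^2\zeta^2/(2M))$. Now apply~\eqref{eq:VZ}.
\end{proof}

\begin{lemma}\label{lem:mid1}
Proposition~\ref{prop:second} holds if $M\ge N^{71/72}$ and $k\le0.9n$.
\end{lemma}

\begin{proof}
Here $r\ge k/9$, so far pairs have $j\ge j_0:=k/36$. Also $p2^{j_0}\ge N^{1/72}$. For large $k$, Lemma~\ref{lem:flat} shows that $A$ is $(j_0,N^{-1/200})$-flat with probability at least $0.9$. For bounded $k$, every $A$ is $(j_0,N)$-flat. So for all $k$ there is $\zeta\lesssim N^{-1/200}$ such that $A$ is $(j_0,\zeta)$-flat with probability at least $0.9$.

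Keep the event that $A$ is flat and $m-D_S\le10\rho$. It has probability at least $0.8$. By~\eqref{eq:ell} and~\eqref{eq:rho1}, $V\le\max_Xg_S(X)\le e^{40\eta L}$, which is (a) of Lemma~\ref{lem:overlap}. Far pairs have $V\le\exp(O(\eta L2^{-k/200}))$, which gives (b). This also gives (c) when $k>d$, since then $L\lesssim k$. When $k\le d$, (c) is automatic.
\end{proof}

When $k$ is close to $n$, two rows that agree on $S$ may be equal or nearly equal. Such pairs can dominate the second moment, so we limit their number.

\begin{lemma}\label{lem:mid2}
Proposition~\ref{prop:second} holds if $M\ge N^{71/72}$ and $k>0.9n$.
\end{lemma}

\begin{proof}
By~\eqref{eq:rho1}, $\rho\le n<M$. Hence $\rho=m^2/M$ and $m\le\sqrt{nM}$. Since $n$ is large, the quantities $m^3/M^2$, $\rho m/M$ and $Nm^4/M^4$ are all at most $1/100$.

Let $\kappa_v:=\Pr[\Bin(d,1/2)\le v]$. Keep the event $\mathcal E_S$ that both of the following hold:
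\begin{itemize}
\item No three rows agree on $S$.
\item For each $v\in\{0,\,0.35d,\,d\}$, at most $10\rho\kappa_v$ pairs of rows agree on $S$ and are at Hamming distance at most $v$.
\end{itemize}
Under $P_S$, the expected number of such pairs is at most $\rho\kappa_v/2$, and the expected number of agreeing triples is at most $m^3/M^2$. By Markov's inequality, $\Pr[\mathcal E_S]\ge1/2$.

Put $a:=1/M-1/N$, so that $1/p=1+aN$. On $\mathcal E_S$, the pairs that agree on $S$ form a matching with $w\le10\rho$ edges, and $D_S=m-w$. By~\eqref{eq:ell},
\[
\ell_S\le(1+aN)^we^{-a\binom{m-w}2}\le2(1+aN)^we^{-a\binom m2},
\]
where we used $awm\le10\rho m/M\le\ln2$. Expanding the power gives
\begin{equation}\label{eq:matchings}
g_S\le2e^{-a\binom m2}\,\one_{\mathcal E_S}\sum_\pi(aN)^{|\pi|}\,\one[\text{every pair in $\pi$ agrees on }S],
\end{equation}
where $\pi$ ranges over all matchings on $[m]$.

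Take two matchings $\pi,\pi'$. Let $z$ be the number of cycles in their union, counting a common edge as a cycle. Under $U$, the probability that $\pi$ agrees on $S$ and $\pi'$ agrees on $S'$ is $N^{-|\pi|-|\pi'|}2^{|I|z}$. This is because each cycle makes one constraint redundant in each column of $I$. On that event, a common edge joins two rows at distance at most $u=n-|S\cup S'|$. So if $v\ge u$ is one of the three listed values, $\mathcal E_S$ forces $|\pi\cap\pi'|\le w_v:=\lfloor10\rho\kappa_v\rfloor$. By~\eqref{eq:matchings},
\[
V(S,S')\le4e^{-2a\binom m2}\sum_{\pi,\pi':\ |\pi\cap\pi'|\le w_v}a^{|\pi|+|\pi'|}2^{|I|z}.
\]

A pair $(\pi,\pi')$ is determined by its common edges, its longer alternating cycles, and the remaining edges of each matching. We sum over these parts separately.
\begin{itemize}
\item The remaining edges contribute at most $(1+a)^{2\binom m2}\le e^{2a\binom m2}$.
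\item There are at most $m^{2i}$ alternately colored cycles of length $2i$. So the longer cycles contribute at most $\exp\big(N\sum_{i\ge2}(ma)^{2i}\big)=O(1)$.
\item The common edges contribute at most
\[
\sum_{i\le w_v}\frac{(m^2a^22^{|I|})^i}{i!}\le p^{-w_v}\exp\big(pm^2a^22^{|I|}\big)\le p^{-w_v}\exp(\rho2^{-j}).
\]
\end{itemize}
Thus $V\lesssim\exp(hw_v+\rho2^{-j})$.

We now apply Lemma~\ref{lem:overlap} using~\eqref{eq:rho1}; here $r=d<n/10$. Taking $v=d$ gives (a). Far pairs have $u<0.35d$, and $\kappa_{0.35d}\le e^{-0.045d}$ by Hoeffding's inequality, which gives (b). If $u=0$, then $j=d$ and $\rho2^{-d}\le2\eta$. So $w_0=0$ for small $\eta$, which gives (c).
\end{proof}

For smaller volumes we bound $\E V$ directly. The point is that two independent collision patterns rarely share a linear constraint.

\begin{lemma}\label{lem:small}
Proposition~\ref{prop:second} holds if $M<N^{71/72}$.
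\end{lemma}

\begin{proof}
We can generate $X_S$ under $P_S$ as follows. Give the rows independent uniform labels in $[M]$, and let $\pi$ be the partition of $[m]$ by label. Then assign distinct uniform points of $\zo^S$ to the $D$ blocks of $\pi$. Keep the event $m-D\le2\rho$, which has probability at least $1/2$.

Let $H_\pi\subseteq\mathbb F_2^m$ be the space of vectors that are constant on the blocks. It has codimension $m-D$. Since $D\le\min\{m,M\}\le N/2$, we have $\prod_{i<D}(1-i/N)\ge e^{-D^2/N}\ge e^{-p\rho}$. So, given $\pi$, the density of $X$ with respect to $U$ is at most
\[
e^{p\rho}\prod_{i\in S}2^{m-D}\,\one[\text{column $i$ of $X$ lies in }H_\pi].
\]
Let $\pi'$ be an independent copy of $\pi$, and put $z:=\dim(H_\pi^\perp\cap H_{\pi'}^\perp)$. Kept partitions have $z\le2\rho$. In the product of two such bounds, a column in $I$ contributes expectation $2^z$ under $U$, and any other column contributes $1$. Hence
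\begin{equation}\label{eq:z}
V(S,S')\le e^{2p\rho}\,\E_{\pi,\pi'}\big[\one[z\le2\rho]\,2^{|I|z}\big].
\end{equation}
By~\eqref{eq:rho}, $\rho\le2\eta R\le2\eta\ln(3n)$.

Suppose $k\le n^{1/3}$. Then $\Pr[|I|\ge t]\le(k^2/n)^t\le n^{-t/3}$, and disjoint pairs have $V\le1$. So $\E V\le1+e^{2\rho}\sum_{t\ge1}(4^\rho n^{-1/3})^t=O(1)$ for small $\eta$.

Suppose $k>n^{1/3}$. Then $p\rho=O(1)$, because $p<2^{-k/72}$. By Fact~\ref{fact:hoeffding},
\[
\E_{S,S'}2^{|I|z}\le\exp\big((2^z-1)k^2/n\big).
\]
Since $R=R_2$ is large, $k^2/n\le2e^{-R}\ln(2M)$. So for $z\le2\rho$ and small $\eta$, the right side above is at most $(2M)^\xi$, where $\xi:=e^{-R/2}$. Therefore~\eqref{eq:z} gives
\[
\E V\lesssim1+\Pr[z\ge1]\,(2M)^\xi .
\]

View the two labels of each row as an edge of a bipartite multigraph on $[M]\sqcup[M]$. The space $H_\pi^\perp\cap H_{\pi'}^\perp$ consists of the edge sets in which all degrees are even. So $z\ge1$ only if the multigraph has a cycle. The expected number of cycles of length $2i$ is at most $(m/M)^{2i}$. It follows that
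\[
\Pr[z\ge1]\le\min\{1,2m^2/M^2\}\le\min\{1,2\rho/M\}\le(2\rho/M)^\xi .
\]
Hence $\E V\lesssim1+(4\rho)^\xi\le1+\exp(e^{-R/2}\ln R)=O(1)$.
\end{proof}

This completes the proof of Proposition~\ref{prop:second}, and with it Theorem~\ref{thm:lb}.

\begin{remark}\label{rem:learn}
For uniform $S$ and $X\sim P_S$, the mutual information between $S$ and $X$ is at most $\E_{P_S}\ln\ell_S\le\rho h$, by~\eqref{eq:ell}. By Fano's inequality, recovering $S$ with probability $2/3$ requires $\rho h\gtrsim L$ when $L$ is large. This gives two separations between testing and finding the relevant variables exactly. If $M=1$ and $k=\lceil n^{2/3}\rceil$, recovery needs $\Omega(\log n)$ samples while $\tau=O(1)$. If $\eps=1/2$ and $k=n-1$, it needs $\Omega(\sqrt{N\log n})$ samples while $\tau=O(\sqrt N)$. In both examples, every variable of $S$ is relevant with probability $1-o(1)$.
\end{remark}

\section{The Leading Constant}\label{sec:sharp}

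We now prove Theorem~\ref{thm:sharp}. In this section constants may depend on $\eps$ and $\gamma$, and $p=M/N$ tends to $q=1-\eps$. We reuse Definition~\ref{def:hard}, equation~\eqref{eq:ell} and Lemma~\ref{lem:flat}.

With $y=e^{-\lambda/q}$, we have $\Phi'(\lambda)=\ln(1/q)-y\ln(1+\eps/(qy))$. This increases strictly from $0$ to $\ln(1/q)$ as $\lambda$ grows. So $\Phi$ is convex and strictly increasing, $\Phi(0)=0$, and
\begin{equation}\label{eq:Phi}
\Phi(\lambda)\sim\frac{\ln(1/q)-\eps}{2q}\,\lambda^2\quad(\lambda\to0),\qquad\Phi(\lambda)\sim\lambda\ln(1/q)\quad(\lambda\to\infty).
\end{equation}
In particular $m^*$ is well defined. Since $L\to\infty$, both sample sizes in the theorem satisfy $m^2/N\to\infty$ and $\rho=\Theta(L)$. The next lemma shows that $N\Phi(m/N)$ is the typical log-likelihood ratio of the true set $S$.

\begin{lemma}\label{lem:conc}
If $N\to\infty$ and $m^2/N\to\infty$, then $\ln\ell_S/(N\Phi(m/N))\to1$ in probability under $P_S$.
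\end{lemma}

\begin{proof}
By passing to subsequences, we may assume $m/N\to\lambda\in[0,\infty]$. We use~\eqref{eq:ell} and Lemma~\ref{lem:occ}(i). All limits below are in probability.

Suppose $\lambda=0$. Then $m-D_S$ has mean $(1+o(1))m^2/(2M)\to\infty$ and variance at most its mean. So $m-D_S\sim m^2/(2M)$ and $D_S\sim m$. Uniformly in $i<m$, we have $\ln\frac{1-i/M}{1-i/N}=-(1+o(1))\eps i/M$. Thus $\ln\ell_S\sim(\ln(1/q)-\eps)m^2/(2M)$, in agreement with~\eqref{eq:Phi}.

In the other cases, write $\ln\ell_S=mh-\sum_{i<D_S}\ln\frac{N-i}{M-i}$. If $0<\lambda<\infty$, then $D_S/N\to q(1-e^{-\lambda/q})<q$. So the sum, divided by $N$, converges to the integral in the definition of $\Phi$. If $\lambda=\infty$, the sum lies between $0$ and $\ln\binom NM\le N=o(m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $m=\lceil(1+\gamma)m^*\rceil$. By convexity, $N\Phi(m/N)\ge(1+\gamma)L$. Answer ``truncated'' exactly when some $k$-set has $\ell_S\ge e^{(1+\gamma/2)L}$. Under $U$, Markov's inequality and a union bound give error at most $e^{-\gamma L/2}$. Under a truncation on $S$, the count $D_S$ is stochastically at most $D(M)$, and $\ell_S$ is a nonincreasing function of $D_S$. So the error is $o(1)$ by Lemma~\ref{lem:conc}.

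Now let $m=\lfloor(1-\gamma)m^*\rfloor$, so that $N\Phi(m/N)\le(1-\gamma)L$. Fix $\beta\in(0,1/2)$ such that $2\beta\ln(es/(2\beta))\le\frac\gamma4\ln s$ for all $s\ge2$. Put $\zeta:=2^{-\beta r/4}$. Keep the event that $\ell_S\le e^{(1-\gamma/2)L}$ and $A$ is $(\beta r,\zeta)$-flat. Our assumptions give $r/\log k\to\infty$, so the mass is $1-o(1)$ by Lemmas~\ref{lem:conc} and~\ref{lem:flat}.

For fixed $S$, the number of sets $S'$ with $|S\triangle S'|<2\beta r$ is at most
\[
\Big(\frac{en}{2\beta r}\Big)^{2\beta r}\le(n/r)^{\gamma r/4}\le e^{\gamma L/4}.
\]
Every pair has $V\le e^{(1-\gamma/2)L}$, and there are $e^{L-1}$ sets $S'$ in all. So pairs with $j<\beta r$ contribute at most $e^{1-\gamma L/4}=o(1)$ to $\E V$.

The other pairs have $V\le e^{2\rho\zeta}=e^{O(L\zeta)}$ by Lemma~\ref{lem:flat}. If $k>n^{1/3}$, then $r/\log n\to\infty$. So $L\zeta\to0$, and these pairs contribute at most $1+o(1)$. If $k\le n^{1/3}$, then $r=k$ and $L\zeta=o(\log n)$. Disjoint pairs contribute at most $1$, and the rest contribute at most $n^{-1/3+o(1)}$.

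Thus $\bar g=\E_Sg_S$ has mean $1-o(1)$ and second moment at most $1+o(1)$ under $U$. So $\E_U|\bar g-1|\to0$. The mixture density $\bar\ell=\E_S\ell_S$ has mean $1$ and is at least $\bar g$, so $\E_U|\bar\ell-1|\to0$ as well. Hence $U$ is within total variation distance $o(1)$ of a mixture of truncated sample laws, and every tester has error at least $1/2-o(1)$.
\end{proof}

\end{document}
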